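\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\nats}{\mathbb{N}}
\renewcommand{\phi}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\F}{\mathop{\mathbf{F}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}}\nolimits}
\newcommand{\X}{\mathop{\mathbf{X}}\nolimits}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\hyltl}{\mathrm{HyperLTL}}
\newcommand{\sohyltl}{\mathrm{Hyper^2LTL}}
\newcommand{\tsys}{\mathfrak{T}}
\newcommand{\traces}{\mathrm{Tr}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\lfp}{\mathbf{lfp}}
\newcommand{\gfp}{\mathbf{gfp}}
\newcommand{\win}[1]{\langle #1\rangle}
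\newcommand{\start}{{\vdash}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\att}{\mathrm{att}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\sched}{\mathrm{sched}}
\newcommand{\own}{\mathit{own}}
\newcommand{\sig}{\mathit{sig}}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\seen}{\mathit{seen}}
\newcommand{\neutral}{\mathbf{1}}
\newcommand{\rprod}{{\textstyle\prod^{*}_{n}}}
\newcommand{\msou}{\mathrm{MSO{+}U}}
\newcommand{\msol}{\mathrm{MSO}{+}L}
\newcommand{\pp}{\mathtt{p}}
\newcommand{\tower}{\textsc{Tower}}

\title{The Complexity of Recursion in HyperLTL:\\ A Dichotomy for Existential Positive Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We classify all extensions of HyperLTL by an existential positive fixed-point definition. Fix such a definition, e.g., a Datalog program; least, greatest, and nested fixed points of any arity are allowed. Extend HyperLTL so that the definition can be evaluated on relations between traces given by arbitrary formulas with trace parameters. Then one of two things happens. Either the definition is equivalent to one without fixed points, and the extension collapses to HyperLTL, or model-checking and finite-state satisfiability are equivalent to truth in second-order arithmetic. In the second case, model-checking is this hard on every fixed finite transition system with uncountably many traces. So every non-trivial definition on its own is as hard as the whole least fixed point fragment of second-order HyperLTL.

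The main step is a coding theorem. For every signature and every bound on the treewidth, one fixed tuple of LTL formulas with a trace parameter defines all nonempty finite structures within the bound, up to homomorphic equivalence.
\end{abstract}

\section{Introduction}
\label{sec_intro}

$\hyltl$~\cite{CFK14} specifies how the executions of a system relate to each other, and finite-state systems can be checked against it with automata on infinite words~\cite{FRS15}. What it lacks is recursion. Common knowledge and many asynchronous hyperproperties refer to a set of traces that is obtained by iterating a relation. To express them, Beutner et al.~\cite{BFFM23} added quantification over sets of traces, obtaining $\sohyltl$. In search of algorithms, they then restricted the sets, first to minimal or maximal solutions of a guard and then to least fixed points of simple rules.

Frenkel, Regaud, and Zimmermann~\cite{FRZ26} determined what these restrictions achieve. Model-checking is equivalent to truth in third-order arithmetic for the full logic, and the first restriction changes nothing. The second one lowers the complexity, but only to truth in second-order arithmetic.

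Their lower bound for the fixed point fragment uses a fixed point designed to generate addition and multiplication. An application, however, typically needs a single recursive definition, which may be much simpler. Consider
\[
\chi_{\mathit{reach}} = \exists x.\ B(x) \wedge \big[\lfp\, Y y.\ S(y) \vee \exists z.\ Y(z) \wedge E(z,y)\big](x).
\]
Let $S$ contain just the trace~$\pi$, let $E$ relate the traces that some agent cannot tell apart, and let $B$ contain the traces violating a property. The property is common knowledge on $\pi$ exactly if $\chi_{\mathit{reach}}$ fails. Other choices of $S$, $E$, and $B$ give other specifications, while the recursion stays the same. One could therefore continue the sequence of restrictions and admit only one carefully chosen definition.

This leads to the question studied here: Is there a form of recursion that is weak enough to keep model-checking decidable, or at least below second-order arithmetic?

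\subsection{Our Contributions}

For existential positive definitions, we show that the answer is no, unless the recursion is redundant.

A \emph{fixed-point definition} is a sentence~$\chi$ built from atoms with conjunction, disjunction, existential quantification, and least and greatest fixed points of any arity. This covers Datalog, and with it the rules of the fixed point fragment of $\sohyltl$. In the logic~$\hyltl[\chi]$, one may evaluate $\chi$ after replacing its relation symbols by arbitrary formulas. As in $\sohyltl$, these may mention traces that were quantified earlier. We call $\chi$ \emph{bounded} if it is equivalent to a definition without fixed points. Our main result is the following dichotomy (Theorem~\ref{thm_main}).
\begin{itemize}
\item If $\chi$ is bounded, then $\hyltl[\chi]$ is as expressive as $\hyltl$.
\item If $\chi$ is unbounded, then model-checking and finite-state satisfiability for $\hyltl[\chi]$ are polynomial-time equivalent to truth in second-order arithmetic.
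\end{itemize}
The lower bounds hold even if the relation symbols are only replaced by quantifier-free formulas. For model-checking, the lower bound holds on every fixed finite transition system with uncountably many traces. Hence, restrictions on the arity, the nesting, or the shape of the rules cannot lower the complexity without eliminating the recursion. A decidable fragment with such recursion has to restrict how the recursion is \emph{used}: the temporal formulas it is applied to, the quantifiers around it, or the systems.

The difficulty is that unboundedness does not hand us a counter or a reachability test. It only tells us that $\chi$ needs ever larger witnesses. These are structures of bounded treewidth about which we know nothing else. To use them, we need one fixed tuple of temporal formulas that presents all of them, although the structures branch and traces are linear. Our main technical result (Theorem~\ref{thm_coding}) provides such a presentation up to homomorphic equivalence. Concatenating presentations then yields reduced products, and these show that every unbounded definition defines a language that is not $\omega$-regular (Theorem~\ref{thm_nonregular}).

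The last step, from non-regularity to arithmetic, rests on work of Boja\'nczyk, Kelmendi, Stefa\'nski, and Zetzsche~\cite{BKSZ20} and of Boja\'nczyk, Parys, and Toru\'nczyk~\cite{BPT16}. It applies to every isomorphism-invariant operator~$\Q$, positive or not. As a by-product, we obtain that $\hyltl[\Q]$ either defines only $\omega$-regular relations on finite transition systems, or its model-checking problem is at least as hard as truth in second-order arithmetic (Theorem~\ref{thm_gap}). Table~\ref{table_results} gives an overview.

\begin{table}[h]
\centering
\caption{Our results (in bold) and earlier ones. T2A and T3A stand for truth in second- and third-order arithmetic. Here, $\chi$ is an existential positive fixed-point definition and $\Q$ is an arbitrary operator.}
\label{table_results}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Logic & Finite-state satisfiability & Model-checking\\
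\midrule
$\hyltl$ & $\Sigma^0_1$-compl.~\cite{FH16,FKTZ25} & \tower-compl.~\cite{Rab16,MZ20}\\
$\hyltl[\chi]$, $\chi$ bounded & as for $\hyltl$ & as for $\hyltl$\\
$\hyltl[\chi]$, $\chi$ unbounded & \textbf{T2A-equiv.} (Thm.~\ref{thm_main}) & \textbf{T2A-equiv.} (Thm.~\ref{thm_main})\\
$\hyltl[\Q]$, $\Q$ not regular & \textbf{T2A-hard} (Thm.~\ref{thm_gap}) & \textbf{T2A-hard} (Thm.~\ref{thm_gap})\\
Fixed point fragment of $\sohyltl$ & T2A-equiv.~\cite{FRZ26} & T2A-equiv.~\cite{FRZ26}\\
$\sohyltl$ & T3A-equiv.~\cite{FRZ26} & T3A-equiv.~\cite{FRZ26}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline}

Section~\ref{sec_prels} defines the logics and the decision problems. Section~\ref{sec_coding} proves the coding theorem and is purely combinatorial. Section~\ref{sec_nonregular} derives non-regularity from unboundedness, and Section~\ref{sec_hard} derives hardness from non-regularity. Section~\ref{sec_main} completes the dichotomy. Related work is discussed in Section~\ref{sec_related} and open problems in Section~\ref{sec_conc}.

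\section{Preliminaries}
\label{sec_prels}

We write $\nats = \set{0,1,2,\ldots}$, and ``almost all'' means ``all but finitely many''. Alphabets and sets~$\ap$ of atomic propositions are finite and nonempty. A trace is an element of $(2^{\ap})^\omega$. A relation on infinite words is $\omega$-regular if it is $\omega$-regular as a language over the product alphabet.

A transition system~$\tsys$ over $\ap$ is a finite directed graph without sinks, with a nonempty set of initial vertices and with vertex labels from $2^\ap$. The set~$\traces(\tsys)$ consists of the label sequences of the infinite paths that start in an initial vertex. The \emph{full system} over $\ap$ is a fixed transition system whose set of traces is $(2^\ap)^\omega$.

\subsection{Structures}

A signature~$\sigma$ is a finite set of relation symbols of positive arity. Structures may be empty or infinite. We write $A \to B$ if there is a homomorphism from $A$ to $B$, and we call $A$ and $B$ \emph{homomorphically equivalent} if $A \to B$ and $B \to A$.

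A structure has treewidth less than $w$ if one can label the nodes of a tree by sets of at most $w$ elements, called bags, such that every tuple of every relation lies within a bag and the bags containing any given element form a nonempty subtree. This property is inherited by substructures. A graph is chordal if it has no induced cycle of length at least four. It is well known that the universe of a finite structure of treewidth less than $w$ carries a chordal graph, with cliques of size at most~$w$, in which the entries of every tuple of every relation form a clique. Sets with at most one vertex count as cliques.

\subsection{HyperLTL with an Operator}

An \emph{operator} is an isomorphism-closed class~$\Q$ of $\sigma$-structures, for some signature~$\sigma$. We add it to $\hyltl$ as a generalized quantifier in the sense of Lindstr\"om~\cite{Lin66}. The formulas of $\hyltl[\Q]$ are
\begin{align*}
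\phi &::= \psi \mid \neg\phi \mid \phi\vee\phi \mid \exists\pi.\ \phi \mid \Q\big[\pi.\,\phi;\ (\bar\pi_R.\,\phi_R)_{R\in\sigma}\big],\\
\psi &::= \pp_\pi \mid \neg\psi \mid \psi\vee\psi \mid \X\psi \mid \psi\U\psi,
\end{align*}
where $\pp\in\ap$, $\pi$ is a trace variable, and $\bar\pi_R$ is a tuple of distinct trace variables whose length is the arity of $R$. The formulas~$\psi$ are called quantifier-free. We use the usual abbreviations, including $\forall$, $\F$, and $\G$. For a letter~$a \in 2^\ap$, the formula~$[a]_\pi$ says that the current letter of $\pi$ is $a$.

Formulas are evaluated over a nonempty set~$T$ of traces and an assignment~$\Pi$ of traces from $T$ to variables. Quantifier-free formulas have their LTL semantics, with all traces advancing synchronously, and $\exists\pi$ ranges over $T$. Finally, $T,\Pi \models \Q[\pi.\,\delta;\ (\bar\pi_R.\,\phi_R)_R]$ if $\Q$ contains the structure with universe
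\[
\set{t \in T \mid T,\Pi[\pi\mapsto t]\models\delta}
\]
in which a tuple~$\bar t$ belongs to $R$ if $T,\Pi[\bar\pi_R\mapsto\bar t]\models\phi_R$. We call $\delta$ and the $\phi_R$ the \emph{arguments} of the operator, and their remaining free variables its \emph{parameters}. A formula is \emph{unnested} if all arguments in it are quantifier-free. For a sentence~$\phi$, we write $\tsys\models\phi$ if $\phi$ holds over $\traces(\tsys)$. Up to prenex normal form, the sentences without $\Q$ are those of $\hyltl$.

\subsection{Fixed-Point Definitions}

The formulas of existential positive fixed-point logic over $\sigma$ are
\begin{align*}
\xi ::={}& \mathit{true} \mid \mathit{false} \mid R(\bar x) \mid x=y \mid Y(\bar x) \mid \xi\wedge\xi \mid \xi\vee\xi \mid \exists x.\ \xi \\
&\mid [\lfp\, Y\bar x.\ \xi](\bar y) \mid [\gfp\, Y\bar x.\ \xi](\bar y),
\end{align*}
where $R\in\sigma$ and $Y$ is a relation variable. The last two formulas say that $\bar y$ belongs to the least, respectively greatest, fixed point of the monotone map $Y \mapsto \set{\bar x \mid \xi}$. A \emph{fixed-point definition} is a sentence~$\chi$ of this logic. We identify $\chi$ with the operator consisting of its finite and infinite models.

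An operator~$\Q$ is \emph{bounded} if it is defined by such a sentence without fixed points. Equivalently, there are finitely many finite structures~$W_1,\ldots,W_m$ such that $\Q = \set{A \mid W_i \to A \text{ for some } i}$. For example, $\chi_{\mathit{reach}}$ is unbounded. So is $\exists x.\ [\gfp\, Y y.\ \exists z.\ E(y,z)\wedge Y(z)](x)$, which asks for a nonempty set in which every element has an $E$-successor.

\begin{rem}
\label{rem_free}
Nothing is lost by considering sentences only. For a formula~$\xi(x_1,\ldots,x_k)$, take fresh unary symbols~$S_i$ and the sentence $\exists \bar x.\ \xi \wedge \bigwedge_i S_i(x_i)$. Interpreting the $S_i$ by singletons recovers $\xi$. In particular, the sentence is bounded if and only if the fixed points can be eliminated from $\xi$.

A guard in the fixed point fragment of $\sohyltl$~\cite[Section~7]{FRZ26} consists of seed traces and one rule with a quantifier-free step formula. Replacing the seeds and the step formula by relation symbols yields monadic Datalog rules. So each sentence of that fragment that only quantifies over traces of the model can be written as an unnested sentence with finitely many fixed-point definitions.
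\end{rem}

\subsection{Problem Statement}

For each fixed operator~$\Q$, we consider two problems. The input includes $\ap$, and formulas are given as strings.
\begin{itemize}
\item Model-checking: decide whether $\tsys\models\phi$, for a transition system~$\tsys$ and a $\hyltl[\Q]$ sentence~$\phi$.
\item Finite-state satisfiability: decide whether a $\hyltl[\Q]$ sentence is satisfied by some transition system over $\ap$.
\end{itemize}

\subsection{Arithmetic and Monadic Logic}

Truth in second-order arithmetic is the set of sentences, with quantifiers over numbers and sets of numbers, that hold in $(\nats,+,\cdot,<,\in)$. All our reductions to and from this problem are polynomial-time many-one reductions.

MSO is monadic second-order logic over $(\nats,<)$. The logic~$\msou$ adds a quantifier expressing that a formula holds for arbitrarily large finite sets. For $L\subseteq\Delta^\omega$, the logic~$\msol$ adds a predicate expressing that sets~$(X_a)_{a\in\Delta}$ form a partition of $\nats$ that spells a word of $L$. A letter~$\neutral\in\Delta$ is \emph{neutral} for $L$ if
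\[
v_0\neutral v_1\neutral v_2 \neutral \cdots\in L \quad\Longleftrightarrow\quad v_0v_1v_2\cdots\in L
\]
for all $v_0,v_1,\ldots\in\Delta^*$ of which infinitely many are nonempty. We rely on the following result.

\begin{prop}[{\cite[Corollary~4.3]{BKSZ20}}]
\label{prop_bksz}
If $L$ has a neutral letter and is not $\omega$-regular, then every $\msou$ formula is equivalent to an $\msol$ formula.
\end{prop}

\section{Coding Structures of Bounded Treewidth by Words}
\label{sec_coding}

In this section, we name the elements of a finite structure by words over a fixed alphabet, in such a way that its relations can be checked by looking at two consecutive positions at a time.

For a word~$u = u(1)\cdots u(n)$, put $u(0) = \start$, where $\start$ is a fresh symbol. The \emph{window} of $u$ at $i\in\set{1,\ldots,n}$ is the pair $u\win{i} = (u(i-1),u(i))$. A \emph{code} over $\Gamma$ for a finite set~$V$ is a map $c\colon V\to\Gamma^n$ with $n\ge1$. Given a code~$c$ for the universe of a structure~$A$, let $A_c$ be the structure with universe~$\Gamma^n$ in which $(u_1,\ldots,u_r)$ belongs to $R$ if
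\[
\text{for every $i$ there is $(x_1,\ldots,x_r)\in R^A$ with $c(x_k)\win{i} = u_k\win{i}$ for all $k$.}
\]
Clearly, $c$ is a homomorphism from $A$ to $A_c$. The point is to obtain one in the other direction.

\begin{thm}
\label{thm_coding}
For every $w$ there is an alphabet~$\Gamma$ such that every nonempty finite structure~$A$ of treewidth less than $w$ has a code~$c$ over $\Gamma$ for which $A$ and $A_c$ are homomorphically equivalent.
\end{thm}

A word in $A_c$ may imitate different elements of $A$ at different positions, and a letter is too small to remember which one it imitated before. We have to force every word to reveal an identity, and to reveal the same one in all tuples it takes part in.

We phrase this requirement for graphs. Let $G$ be a nonempty finite graph with vertex set~$V$, and let $c\colon V\to\Gamma^n$ be a code. A \emph{match} for a set~$e\subseteq\Gamma^n$ at position~$i$ is a map $m\colon e\to V$ whose image is a clique and which satisfies $c(m(u))\win{i} = u\win{i}$ for all $u\in e$. The set~$e$ is \emph{coherent} if it has a match at every position. A \emph{decoder} for $c$ is a map $\rho\colon\Gamma^n\to V$ such that for every coherent $e$ there is a position~$i$ with the following property:
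\[
\text{for all $u\in e$, the vertex~$\rho(u)$ is the only $x \in V$ with $c(x)\win{i} = u\win{i}$.}
\]
We say that such a position \emph{identifies} $e$.

\begin{lem}
\label{lem_chordal}
For every $w$ there is an alphabet~$\Gamma_w$ such that every nonempty finite chordal graph with cliques of size at most $w$ has a code over $\Gamma_w$ with a decoder.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm_coding} from Lemma~\ref{lem_chordal}]
Take a chordal graph on the universe of $A$, with cliques of size at most $w$, in which every tuple of every relation forms a clique. Let $c$ be a code over $\Gamma_w$ with decoder~$\rho$. If $(u_1,\ldots,u_r)\in R^{A_c}$, then $\set{u_1,\ldots,u_r}$ is coherent, so some position~$i$ identifies it. The tuple of $R^A$ that the definition of $A_c$ provides for this $i$ must be $(\rho(u_1),\ldots,\rho(u_r))$. Hence $\rho$ is a homomorphism from $A_c$ to $A$.
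\end{proof}

We prove Lemma~\ref{lem_chordal} by induction on $w$, cutting the graph into layers with smaller cliques. We first show that every word may be assumed to know its layer. Then we combine the codes of the layers.

In both steps, we call a word~$u$ \emph{legal} if $\set{u}$ is coherent, and we call two words \emph{linked} if they form a coherent set. Subsets of coherent sets are coherent, so the values of a decoder only matter on legal words. We will repeatedly use that a condition on the window at a given position holds for all legal words if it holds for all code words~$c(x)$.

\subsection{Eliminating Heights}

A \emph{grading} of $G$ is a map $\hgt\colon V\to\nats$ such that the heights of adjacent vertices differ by at most one. A \emph{graded word} is a word~$u \in \Gamma^n$ together with a number~$\hgt(u)$. For sets of graded words, we define matches and coherence as before, except that a match must also preserve heights. A \emph{graded decoder} is a map~$\rho$ from graded words to vertices such that every coherent set~$e$ of graded words has a position~$i$ at which, for all $u\in e$, the vertex~$\rho(u)$ is the only $x$ with $\hgt(x) = \hgt(u)$ and $c(x)\win{i} = u\win{i}$.

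A height is an unbounded amount of information that a word cannot change. Nevertheless, it can be simulated. Every word repeatedly announces a height, and linked words keep each other's announcements consistent.

\begin{lem}
\label{lem_heights}
For every alphabet~$\Gamma$ there is an alphabet~$\Gamma'$ such that every graph that has a grading and a code over $\Gamma$ with a graded decoder also has a code over $\Gamma'$ with a decoder.
\end{lem}

\begin{proof}
Let $c\colon V\to\Gamma^n$ have the graded decoder~$\rho$, and let $N$ exceed all heights. The positions of the new code~$c'$ are the triples~$(j,i,k)$ with $0\le j,k<N$ and $1\le i\le n$, in lexicographic order. We call $j$ the round and $k$ the slot. The letter of $c'(x)$ at $(j,i,k)$ is
\[
\big(\,c(x)\win{i},\ \ \hgt(x) \bmod 3,\ \ \sgn(\hgt(x)-j),\ \ \sgn(\hgt(x)-k)\,\big).
\]
The alphabet depends only on $\Gamma$.

Whether a sequence of signs has the form ${+}\cdots{+}\,0\,{-}\cdots{-}$ is determined by its first entry, its last entry, and its pairs of consecutive entries. Hence every word~$u$ that is legal for $c'$ has the following properties.
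\begin{enumerate}
\item For each round~$j$ there is a word $u^j\in\Gamma^n$ such that the first component of $u$ at $(j,i,k)$ is $u^j\win{i}$, for all $i$ and $k$.
\item The second component is a constant~$r(u)$.
\item The third component is constant within each round, and it is $0$ in exactly one round~$j(u)$.
\item For each $(j,i)$, the fourth component is $0$ in exactly one slot~$h_{j,i}(u)$. It is positive before that slot and negative after it.
\end{enumerate}
If $k = h_{j,i}(u)$, then a match at $(j,i,k)$ maps $u$ to a vertex of height~$k$. Therefore
\begin{equation}
\label{eq_heights}
h_{j,i}(u)\equiv r(u) \pmod 3 \qquad\text{and}\qquad h_{j(u),i}(u) = j(u).
\end{equation}

Let $u$ and $v$ be linked, and assume $k = h_{j,i}(u) > h_{j,i}(v)$. A match at $(j,i,k)$ maps $u$ to a vertex of height~$k$. It maps $v$ to an adjacent vertex of smaller height, i.e., of height~$k-1$. So the window of $v$ shows a $0$ in slot~$k-1$, and $h_{j,i}(v) = k-1$. Thus we always have $|h_{j,i}(u)-h_{j,i}(v)|\le1$. By (\ref{eq_heights}), the difference $h_{j,i}(u)-h_{j,i}(v)$ is then determined by $r(u)$ and $r(v)$, so it does not depend on $(j,i)$.

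For each connected component~$C$ of the graph of legal words and links, pick some $u_C\in C$ and put $j_C = j(u_C)$. The number $h_{j_C,i}(u_C)$ does not depend on $i$, again by (\ref{eq_heights}). By connectivity, $h_{j_C,i}(u)$ does not depend on $i$ for any $u\in C$. Let $\hat u$ be the word~$u^{j_C}$, graded with this number. We define $\rho'(u) = \rho(\hat u)$.

Let $e$ be nonempty and coherent for $c'$. It lies within one component~$C$. Let $k$ be the largest height in $\hat e = \set{\hat u\mid u\in e}$, so that all heights in $\hat e$ are $k$ or $k-1$. For every $i$ and every $u\in e$, the window of $u$ at $(j_C,i,k)$ contains the slot in which its fourth component is $0$. So every vertex~$x$ whose code word has the same window at this position satisfies $\hgt(x) = \hgt(\hat u)$ and $c(x)\win{i} = \hat u\win{i}$. This has two consequences. First, a match for $e$ at $(j_C,i,k)$ yields a match for $\hat e$ at $i$, so $\hat e$ is coherent. Second, if $i$ identifies $\hat e$, then $(j_C,i,k)$ identifies $e$. Hence $\rho'$ is a decoder.
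\end{proof}

\subsection{Combining the Layers}

Now let $G$ be chordal. Pick a root in each connected component, and let $\hgt(x)$ be the distance from $x$ to the root of its component. This is a grading.

A \emph{region} of height~$j$ is a connected component~$Z$ of the subgraph induced by the vertices of height at least $j$. Its \emph{block} is the subgraph induced by its vertices of height exactly~$j$, which is nonempty. Every vertex~$x$ lies in the block of exactly one region, which we denote by $Z_x$. The \emph{children} of $Z$ are the regions of height~$j+1$ contained in $Z$. For a child~$Z'$, let $\att(Z')$ be the set of vertices of height~$j$ that have a neighbour in $Z'$. This set lies in the block of $Z$.

The next lemma is known from the study of graph layouts and colourings~\cite{DMW05,KP08}. We recall the short proof.

\begin{lem}
\label{lem_layers}
Let $Z$ be a region of height $j\ge1$. Then $\att(Z)$ is a clique, and every nonempty clique in the block of $Z$ has a common neighbour in $\att(Z)$.
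\end{lem}

\begin{proof}
If $j=1$, then $\att(Z)$ only contains a root. Let $j>1$ and suppose that $a,a'\in\att(Z)$ are distinct and not adjacent. Join them by a shortest path with interior in $Z$, and by a shortest path whose interior vertices have height less than $j-1$. The two paths form an induced cycle of length at least four, a contradiction.

Every vertex of the block has a neighbour in $\att(Z)$. For two adjacent vertices of the block, the sets of these neighbours are comparable under inclusion, since otherwise there is an induced cycle of length four. So, for a clique, the smallest of these sets consists of common neighbours.
\end{proof}

\begin{lem}
\label{lem_glue}
For every alphabet~$\Gamma$ there is an alphabet~$\Gamma'$ with the following property. If $G$ is a nonempty finite chordal graph, graded as above, and every block has a code over $\Gamma$ with a decoder, then $G$ has a code over $\Gamma'$ with a graded decoder.
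\end{lem}

\begin{proof}
For each region~$Z$, let $c_Z$ be the code of its block, $n_Z$ the length of that code, and $\rho_Z$ its decoder. The new code runs through $c_Z$ and pauses after each position to run through the codes of all children of $Z$, recursively.

\medskip\noindent\emph{The positions.}
Define the sequence
\[
\sched(Z) = (Z,1)\,\kappa\,(Z,2)\,\kappa\,\cdots\,(Z,n_Z)\,\kappa,
\]
where $\kappa$ is the concatenation of the $\sched(Z')$ for all children~$Z'$ of $Z$. The positions of the new code are those of the concatenation of the $\sched(Z)$ for all regions of height~$0$. An \emph{execution} of $Z$ is one of the occurrences of $\sched(Z)$ in this sequence. Its $i$-th \emph{phase} is the part $(Z,i)\,\kappa$, and the first position of that phase is its $i$-th \emph{step}. Every region has an execution. Distinct executions of regions of the same height are disjoint.

\medskip\noindent\emph{The letters.}
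The letter of a vertex~$x$ at a position~$q$ has four entries.
\begin{itemize}
\item $\own$ is $c_{Z_x}(x)\win{i}$ if $q$ lies in the $i$-th phase of an execution of $Z_x$. It is $\bot$ if $q$ lies in no execution of $Z_x$.
\item $\sig$ depends on the label~$(Z,i)$ of $q$. It is $\bot$ if $x\notin Z$, it is $\emptyset$ if $x$ is in the block of $Z$, and it is $\set{c_Z(y)\win{i}\mid y\in\att(Z')}$ if $x$ is in the child~$Z'$ of $Z$.
\item $\wait$ is $1$ if some phase of an execution of the parent of $Z_x$ contains both $q$ and an execution of $Z_x$ that starts after $q$. Otherwise it is $0$.
\item $\seen$ is $1$ if some execution of $Z_x$ starts at or before $q$. Otherwise it is $0$.
\end{itemize}
The alphabet depends only on $\Gamma$. By disjointness of executions, we have:
\begin{equation}
\label{eq_own}
\parbox{0.84\textwidth}{During an execution of a region~$Z$ of height~$j$, a vertex of height~$j$ has $\own\neq\bot$ if and only if it lies in the block of $Z$.}
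\end{equation}

\medskip\noindent\emph{Clusters.}
From now on, ``word'' means legal graded word for the new code, and we use the names of the four entries for words as well. The heights of linked words differ by at most one. Consider the graph of links on the words of height at least $j$. A \emph{cluster} of height~$j$ is a connected component of this graph that contains a word of height~$j$. For such a cluster~$C$, let $\partial C$ be the set of words of height~$j-1$ that are linked to a word in $C$. If $\partial C\neq\emptyset$, then $C\cup\partial C$ lies within one cluster of height~$j-1$, the \emph{parent} of $C$.

Let $I$ be an execution of a region~$Z$ of height~$j$, and let $C$ be a cluster of height~$j$. We say that $I$ \emph{serves} $C$ if some word of height~$j$ in $C$ has $\own\neq\bot$ at the first position of $I$. We claim that the following then holds, where $C'$ is any cluster with parent~$C$.
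\begin{enumerate}
\item[(a)] For every $u\in C$ of height~$j$ there is $\hat u\in\Gamma^{n_Z}$ such that $u$ has $\own = \hat u\win{i}$ throughout the $i$-th phase of $I$, for all $i$. At every step of $I$, all words in $C$ have $\sig\neq\bot$.
\item[(b)] If $e\subseteq C$ is a coherent set of words of height~$j$, then $\set{\hat u\mid u\in e}$ is coherent for $c_Z$.
\item[(c)] The set $\set{\hat u\mid u\in\partial C'}$ is coherent for $c_Z$.
\item[(d)] Every phase of $I$ contains an execution that serves $C'$.
\end{enumerate}

For (a), consider a step of $I$. Two linked words in $C$ are matched with equal or adjacent vertices of height at least $j$. These are both inside $Z$ or both outside $Z$. So, at this step, either all words in $C$ have $\sig\neq\bot$ or none has. Moreover, by (\ref{eq_own}), a word of height~$j$ has $\sig\neq\bot$ at this step if and only if it has $\own\neq\bot$. As $I$ serves $C$, it follows that every $u \in C$ of height~$j$ has $\own\neq\bot$ at the first position of $I$. By (\ref{eq_own}) and induction on the position, each match of $u$ within $I$ is a vertex of the block of $Z$. Hence the entry~$\own$ of $u$ has the form $(\start,b)$ in the first phase, is constant within each phase, and changes from some $(a,b)$ to some $(b,b')$ between phases. This yields $\hat u$, and it shows that $\sig\neq\bot$ at all steps.

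For (b), a match for $e$ at the $i$-th step of $I$ maps $e$ to a clique in the block of $Z$. By (a), the image~$x$ of a word~$u$ satisfies $c_Z(x)\win{i} = \hat u\win{i}$.

For (c), consider again the $i$-th step. Two linked words in $C'$ are matched with equal or adjacent vertices of height at least $j+1$. By (a), these lie in $Z$, and hence in the same child of $Z$. Thus all words in $C'$ have the same entry~$\sig$, and it equals $\set{c_Z(y)\win{i}\mid y\in\att(Z')}$ for some child~$Z'$. Now let $u\in\partial C'$ be linked to $v\in C'$. A match for $\set{u,v}$ maps $v$ into some child~$Z''$ and $u$ into $\att(Z'')$. So $\hat u\win{i}$ belongs to the entry~$\sig$ of $v$. Therefore, for every $u\in\partial C'$, there is $y \in \att(Z')$ with $c_Z(y)\win{i} = \hat u\win{i}$. As $\att(Z')$ is a clique by Lemma~\ref{lem_layers}, this is a match at $i$.

For (d), fix a phase and a word $v\in C'$ of height~$j+1$. At the first position of the phase, $v$ has $\sig\neq\bot$. So it is matched with a vertex in the block of a child of $Z$, and it has $\wait=1$. At the last position of the phase, all vertices of height~$j+1$ have $\wait=0$, and hence so does $v$. So the phase contains positions $q-1$ and $q$ between which the entry~$\wait$ of $v$ drops from $1$ to $0$. Let $x$ be a match of $v$ at $q$. Since the entry~$\wait$ of $x$ drops as well, an execution of $Z_x$ within this phase starts at $q$. Thus $x$ and $v$ have $\own\neq\bot$ at $q$, i.e., this execution serves $C'$.

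\medskip\noindent\emph{The decoder.}
By induction on the height, we choose for every cluster~$C$ an execution~$I_C$ that serves it. Let $C$ have height~$j$.
\begin{itemize}
\item Suppose $\partial C=\emptyset$. Take $u\in C$ of height~$j$. It has $\seen=1$ at the last position. Let $q$ be the first position at which it has $\seen=1$, and let $x$ be a match of $u$ at $q$. Then an execution of $Z_x$ starts at $q$, and it serves $C$. Let $I_C$ be this execution.
\item Suppose $C$ has a parent~$P$, and let $I_P$ be an execution of $Z$. By (c), some position~$i$ of $c_Z$ identifies $\set{\hat u\mid u\in\partial C}$. By (d), we can choose $I_C$ inside the $i$-th phase of $I_P$.
\end{itemize}
A word~$u$ of height~$j$ lies in exactly one cluster~$C$ of height~$j$. We define $\rho(u) = \rho_Z(\hat u)$, where $I_C$ is an execution of $Z$ and $\hat u$ is given by (a) for $I_C$.

Let $e$ be a nonempty coherent set of words with largest height~$j$. Its words of height~$j$ form a subset~$e'$ of one cluster~$C$ of height~$j$, and $e\setminus e'\subseteq\partial C$. Let $I_C$ be an execution of $Z$. By (b), some position~$i$ of $c_Z$ identifies $\set{\hat u\mid u\in e'}$. We show that the $i$-th step~$q$ of $I_C$ identifies $e$.

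Let $u\in e$, and let $x$ be any vertex with the same height as $u$ and the same window at $q$. There is such a vertex, as $u$ is legal. If $u\in e'$, then (a) and (\ref{eq_own}) show that $x$ is in the block of $Z$ and satisfies $c_Z(x)\win{i} = \hat u\win{i}$. Hence $x=\rho(u)$. If $u\in\partial C$, then $q$ lies in a phase of $I_P$ whose index identifies $\set{\hat v\mid v\in\partial C}$, where $P$ is the parent of $C$. The same argument, applied to $I_P$, gives $x=\rho(u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_chordal}]
A graph with one vertex has a code of length one with a decoder, over any alphabet. Let $\Gamma_0$ be arbitrary, and let $w\ge1$. Consider a chordal graph with cliques of size at most $w$. Its blocks of height~$0$ are single vertices. By Lemma~\ref{lem_layers}, its other blocks are chordal graphs with cliques of size at most $w-1$. By induction, every block has a code over $\Gamma_{w-1}$ with a decoder. Applying Lemma~\ref{lem_glue} and then Lemma~\ref{lem_heights} yields $\Gamma_w$.
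\end{proof}

\section{The Non-regularity of Unbounded Operators}
\label{sec_nonregular}

We now use the coding theorem to turn unboundedness into non-regularity. Only one property of fixed-point definitions is needed for this. An operator~$\Q$ has \emph{narrow witnesses} if
\begin{itemize}
\item $A\in\Q$ and $A\to B$ imply $B\in\Q$, and
\item there is a number~$w$ such that for every $A\in\Q$ there is a finite or countable $W\in\Q$ of treewidth less than $w$ with $W\to A$.
\end{itemize}
We show in Lemma~\ref{lem_narrow} that fixed-point definitions have this property. So does every union of conjunctive queries of bounded treewidth, even an infinite and non-computable one.

We say that $\Q$ \emph{defines} $L\subseteq\Delta^\omega$ if, after identifying $\Delta$ with a subset of some $2^\ap$, there is a $\hyltl[\Q]$ formula~$\theta(\pi)$ that holds for a trace $p \in \Delta^\omega$ in the full system over $\ap$ if and only if $p\in L$.

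\begin{thm}
\label{thm_nonregular}
Every unbounded operator with narrow witnesses defines, by an unnested formula, a language that has a neutral letter and is not $\omega$-regular.
\end{thm}

For the proof, fix an operator~$\Q$ with narrow witnesses, with signature~$\sigma$ and bound~$w$. Call a $\sigma$-structure \emph{small} if it is finite, nonempty, and of treewidth less than $w$. Let $\Gamma$ be the alphabet from Theorem~\ref{thm_coding}, and let $\Sigma = \Gamma\cup\set{\start}$.

Let $\Delta$ be the alphabet of all families $a = (a_R)_{R\in\sigma}$ with $a_R\subseteq(\Sigma\times\Sigma)^r$, where $r$ is the arity of $R$. So a letter lists the windows that are allowed for each relation. For $p\in\Delta^\omega$, let $D_p$ be the structure with universe~$\Sigma^\omega$ in which $(u_1,\ldots,u_r)$ belongs to $R$ if
\[
\big((u_1(i),u_1(i+1)),\ldots,(u_r(i),u_r(i+1))\big)\in p(i)_R \quad\text{for almost all } i\in\nats.
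\]
Our language is
\[
L = \set{p\in\Delta^\omega\mid D_p\in\Q}.
\]
Identify $\Delta$ and $\Sigma$ with subsets of $2^\ap$ for a large enough $\ap$. Then $L$ is defined by the unnested formula $\Q[\pi'.\,\delta;\ (\pi_1\cdots\pi_r.\,\phi_R)_R]$ with parameter~$\pi$, where $\delta = \G\bigvee_{b\in\Sigma}[b]_{\pi'}$ and
\[
\phi_R = \F\G\ \bigvee_{a\in\Delta}\ \ \bigvee_{((b_1,b_1'),\ldots,(b_r,b_r'))\in a_R}\Big([a]_\pi\wedge\bigwedge_{k=1}^r\big([b_k]_{\pi_k}\wedge\X[b_k']_{\pi_k}\big)\Big).
\]

\begin{lem}
\label{lem_neutral}
The language~$L$ has a neutral letter.
\end{lem}

\begin{proof}
Let $\neutral_R$ consist of all tuples of the form $((b_1,b_1),\ldots,(b_r,b_r))$. Let $p'$ arise from $p$ by inserting copies of $\neutral$, and let $j_i$ be the position in $p'$ of the $i$-th letter of $p$. Put $j_{-1}=-1$.

Map $u$ to the word~$u'$ with $u'(j) = u(i)$ for $j_{i-1}<j\le j_i$. This is a homomorphism from $D_p$ to $D_{p'}$. Conversely, map $u'$ to the word $u'(j_0)u'(j_1)\cdots$. If $u'$ occurs in a tuple of a relation of $D_{p'}$, then $u'(j_i+1) = u'(j_{i+1})$ for almost all $i$. So this map is a homomorphism from $D_{p'}$ to $D_p$. Hence $p\in L$ if and only if $p'\in L$.
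\end{proof}

The \emph{reduced product} $\rprod A_n$ of structures $A_0,A_1,\ldots$ has the Cartesian product of their universes as its universe. A tuple belongs to $R$ if its $n$-th components form a tuple in $R^{A_n}$ for almost all~$n$. As we only work up to homomorphic equivalence, we do not identify any elements.

\begin{lem}
\label{lem_products}
One can assign a word $p_A\in\Delta^+$ to every small structure~$A$ such that the following holds.
\begin{enumerate}
\item If $p = p_{A_0}p_{A_1}p_{A_2}\cdots$, then $D_p$ is homomorphically equivalent to $\rprod A_n$.
\item If $p = (p_A)^\omega$, then $D_p$ is homomorphically equivalent to $A$.
\end{enumerate}
\end{lem}

\begin{proof}
Take a code~$c$ for $A$ as in Theorem~\ref{thm_coding}, say of length~$\ell$, and a homomorphism $\rho\colon A_c\to A$. Put $p_A = a_1\cdots a_\ell\top$, where $\top$ allows all windows and
\[
(a_i)_R = \set{(c(x_1)\win{i},\ldots,c(x_r)\win{i})\mid (x_1,\ldots,x_r)\in R^A}.
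\]

1.) Let $c_n$ and $\rho_n$ be the maps chosen for $A_n$. Sending $(x_0,x_1,\ldots)$ to $\start\, c_0(x_0)\,\start\, c_1(x_1)\cdots$ is a homomorphism from $\rprod A_n$ to $D_p$. Conversely, cut $u\in\Sigma^\omega$ into factors of lengths $|p_{A_0}|,|p_{A_1}|,\ldots$. Send the $n$-th factor to $\rho_n(v)$ if it has the form $\start v$ with $v \in \Gamma^*$, and to a fixed element of $A_n$ otherwise. For a tuple in $R^{D_p}$ and almost all $n$, the $n$-th factors have the form $\start v_1,\ldots,\start v_r$, where $(v_1,\ldots,v_r)$ belongs to $R$ in $(A_n)_{c_n}$. So this map is a homomorphism, too.

2.) By the first item, it suffices to compare $A$ with $\rprod A$. The diagonal map is a homomorphism from $A$ to $\rprod A$. As $A$ is finite, every sequence over $A$ has a limit along a fixed non-principal ultrafilter on $\nats$. Taking this limit is a homomorphism from $\rprod A$ to $A$.
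\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_nonregular}]
By Lemma~\ref{lem_neutral}, it remains to show that $\Q$ is bounded if $L$ is $\omega$-regular. If $\Q$ is empty, it is bounded. If it contains the empty structure, then it contains all structures and is bounded as well. So assume that neither is the case.

Fix a B\"uchi automaton for $L$. Call two words in $\Delta^+$ equivalent if they connect the same pairs of states, and connect the same pairs via an accepting state. There are finitely many equivalence classes. Replacing the factors of an infinite word by equivalent ones does not affect membership in $L$. By the pigeonhole principle and Lemma~\ref{lem_products}, we obtain:
\begin{equation}
\label{eq_star}
\parbox{0.84\textwidth}{Every infinite sequence of small structures has an infinite subsequence $B_0,B_1,\ldots$ such that $\rprod B_n\in\Q$ if and only if $B_0\in\Q$.}
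\end{equation}
We use each direction of this equivalence once.

First, every $A\in\Q$ admits a homomorphism from a small structure in $\Q$. To see this, take a finite or countable $W\in\Q$ of treewidth less than $w$ with $W\to A$. Write $W$ as the union of a chain $A_0 \subseteq A_1 \subseteq \cdots$ of small induced substructures, and apply (\ref{eq_star}) to this chain. Map $x\in W$ to a sequence whose $n$-th entry is $x$ whenever $x\in B_n$. This is a homomorphism from $W$ to $\rprod B_n$. So $\rprod B_n\in\Q$, and hence $B_0\in\Q$. Moreover, $B_0\to W\to A$.

Second, let $W_0,W_1,\ldots$ list the small structures in $\Q$ up to isomorphism, possibly with repetitions. Suppose that $\Q$ is unbounded. Then, for every $n$, some $A_n\in\Q$ admits no homomorphism from any of $W_0,\ldots,W_n$. By the previous paragraph, we may take $A_n$ to be small. Apply (\ref{eq_star}) to $A_0,A_1,\ldots$. As $B_0\in\Q$, we have $\rprod B_n\in\Q$, so $W_m\to\rprod B_n$ for some $m$. Since the relations of $W_m$ contain only finitely many tuples, it follows that $W_m\to B_n$ for almost all $n$. This contradicts the choice of the $A_n$.
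\end{proof}

\section{The Complexity of Non-regular Operators}
\label{sec_hard}

In this section, $\Q$ is an arbitrary operator. We show that a language as in Theorem~\ref{thm_nonregular} suffices to encode second-order arithmetic.

\begin{thm}
\label{thm_hard}
Suppose that $\Q$ defines a language that has a neutral letter and is not $\omega$-regular. Then truth in second-order arithmetic reduces to $\hyltl[\Q]$ finite-state satisfiability, and to $\hyltl[\Q]$ model-checking on every fixed transition system with uncountably many traces. If the defining formula is unnested, then so are the sentences produced by the reductions.
\end{thm}

We begin with an encoding of arithmetic in $\msou$. Its key idea, comparing numbers as dimensions of sequences of vectors, is due to Boja\'nczyk, Parys, and Toru\'nczyk~\cite{BPT16}. As they use it to prove undecidability and we also need sets of numbers, we give the full argument.

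\begin{lem}
\label{lem_msou}
There are a finite set~$\Phi$ of $\msou$ formulas and a truth-preserving polynomial-time translation of sentences of second-order arithmetic into sentences that are built from formulas in $\Phi$, with variables renamed, by Boolean connectives and set quantifiers.
\end{lem}

\begin{proof}
An infinite set $X = \set{x_0<x_1<\cdots}$ determines the \emph{$X$-intervals} $[x_n,x_{n+1})$. For $Y\subseteq\nats$, let $Y^X(n)$ be the number of elements of $Y$ in the $n$-th $X$-interval. We represent a set of indices~$n$ by the corresponding subset of $X$. Then $\msou$ can express that $Y^X$ is bounded on a given set of indices. Hence it can express that $Y^X$ tends to infinity. It can also express that two such sequences are \emph{similar}, by which we mean that they are bounded on the same sets of indices.

The translated sentence starts by existentially quantifying infinite sets $X\subseteq S$ such that both $\nats^S$ and $S^X$ tend to infinity. Its truth value will not depend on their choice.

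\medskip\noindent\emph{Comparing sequences.}
Let $X'\subseteq S$ be infinite, let $Y,Z\subseteq S$, and let $Y^{X'}$ be bounded. We show how to express that
\begin{equation}
\label{eq_leq}
Y^{X'}(n)\le Z^{X'}(n)\quad\text{for almost all } n.
\end{equation}
For $F\subseteq\nats$, the $F$-weight of $s\in S$ is the number of elements of $F$ in the $S$-interval starting at $s$. A \emph{selection} from $Y$ is a subset of $Y$ with at most one element per $X'$-interval. Its \emph{$F$-sequence} lists, for each $X'$-interval, the $F$-weight of the selected element, or $0$ if there is none. This sequence has the form $H^{X'}$ for an MSO-definable set~$H$. So the following can be expressed in $\msou$:
\begin{equation}
\label{eq_game}
\parbox{0.84\textwidth}{For every $F$ there is $F'$ such that the $F$-sequence of every selection from $Y$ is similar to the $F'$-sequence of some selection from $Z$.}
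\end{equation}

Assume (\ref{eq_leq}). In almost every $X'$-interval, fix an injection~$\iota$ from the elements of $Y$ to those of $Z$. Given $F$, choose $F'$ such that the $F'$-weight of $\iota(s)$ is the minimum of the $F$-weight of $s$ and the length of the $S$-interval starting at $\iota(s)$. These lengths tend to infinity. Hence each selection from $Y$ and its image under $\iota$ have similar sequences, and (\ref{eq_game}) holds.

Assume that (\ref{eq_leq}) fails. Then there are $d$ and an infinite set~$J$ with $Y^{X'}(n) = d > Z^{X'}(n)$ for all $n\in J$. As the lengths of the $S$-intervals tend to infinity, we can choose $F$ such that every vector in $\nats^d$ is the list of weights of the elements of $Y$ in some interval with index in $J$. For $1\le i\le d$, select the $i$-th element of $Y$ in each of these intervals, and let $f_i$ be the resulting $F$-sequence. Suppose that (\ref{eq_game}) provides a set~$F'$ and selections from $Z$ whose $F'$-sequences $g_i$ are similar to the $f_i$. By similarity, there is a strictly increasing $\alpha\colon\nats\to\nats$ with $f_i(n)\le\alpha(g_i(n))$ and $g_i(n)\le\alpha(f_i(n))$ for all $i$ and $n$. Pick $n\in J$ with $f_1(n)>\alpha(0)$ and $f_{i+1}(n)>\alpha(\alpha(f_i(n)))$ for all $i<d$. Then $0<g_1(n)<\cdots<g_d(n)$. So $Z$ has at least $d$ elements in the $n$-th interval, a contradiction. Thus (\ref{eq_game}) fails.

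Consequently, we can express that $Y^{X'}$ and $Z^{X'}$ are bounded and agree almost everywhere. We write $Y\approx_{X'}Z$ for this.

\medskip\noindent\emph{Numbers.}
A set $Y\subseteq S$ represents the number~$d$ if $Y^X(n)=d$ for almost all $n$. Every number is represented, as $S^X$ tends to infinity. Let $X_0$ and $X_1$ contain the elements of $X$ with even and odd index, and let $Y_0$ and $Y_1$ be the parts of $Y$ in the even and odd $X$-intervals. Then $Y$ represents a number if and only if $Y_0\approx_{X_0}Y_1$ and $Y_0\approx_{X_1}Y_1$. Equality of numbers is $\approx_X$. The number represented by $Z$ is the sum of those represented by $Y$ and $Y'$ if and only if $Z$ splits into two parts that are $\approx_X$-equivalent to $Y$ and to $Y'$, respectively.

\medskip\noindent\emph{Sets.}
An arbitrary $Y\subseteq S$ represents the set of values that $Y^X$ takes infinitely often. Every $M\subseteq\nats$ is represented: take a sequence~$(d_n)$ that attains exactly the values in $M$ infinitely often, and choose $Y$ with $Y^X(n) = \min(d_n,S^X(n))$. The number represented by $Z$ belongs to the set represented by $Y$ if and only if $(Y\cap K)\approx_X(Z\cap K)$ for some union~$K$ of infinitely many $X$-intervals.

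Finally, order and multiplication are definable from addition with set quantifiers. Indeed, $x$ divides $y$ if every set that contains $0$ and is closed under adding $x$ contains $y$. Further, $x^2+x$ is the least common multiple of $x$ and $x+1$, and $(x+y)^2 = x^2+2xy+y^2$. So we can translate an arithmetic sentence quantifier by quantifier and atom by atom, using finitely many fixed formulas.
\end{proof}

Next, we move from the full system to any system with uncountably many traces.

\begin{lem}
\label{lem_transfer}
Fix $\ap$ and a transition system~$\tsys$, over any set of propositions, with uncountably many traces. A $\hyltl[\Q]$ sentence~$\phi$ over $\ap$ can be translated in polynomial time into a sentence~$\phi'$ such that the full system over $\ap$ satisfies $\phi$ if and only if $\tsys\models\phi'$. If $\phi$ is unnested, so is $\phi'$.
\end{lem}

\begin{proof}
Some reachable vertex of $\tsys$ has two closed walks of the same length~$\ell$ with different labels $x$ and $y$. Otherwise, the labels of the closed walks at each reachable vertex would commute and thus be powers of one word, and all traces would be ultimately periodic. So $u\set{x,y}^\omega\subseteq\traces(\tsys)$ for some finite word~$u$.

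Let $\ap = \set{\pp_1,\ldots,\pp_m}$. We encode a trace~$t$ over $\ap$ by $u z_0z_1\cdots$. Here $z_n\in\set{x,y}^m x$, and the $i$-th factor of $z_n$ is $y$ if and only if $\pp_i\in t(n)$.

The sentence~$\phi'$ first quantifies the traces $ux^\omega$ and $u(yx^m)^\omega$. Being ultimately periodic, each is characterized by a quantifier-free formula. Let $0\le d_0\le d_1<\ell$ be the first and the last offset at which $x$ and $y$ differ. Let the quantifier-free formula~$\mu$ say that the two traces differ both $d_0$ and $d_1$ positions from now. Differences that lie in distinct factors~$yx^m$ are more than $\ell$ positions apart. So $\mu$ holds exactly at the positions where one of the $z_n$ starts. With the help of $\mu$, a quantifier-free formula can express that a trace is an encoding.

We translate $(\pp_i)_\pi$ into a formula saying that $y$ occurs in $\pi$ at distance $(i-1)\ell$. We replace $\X$ by $\X^{(m+1)\ell}$, and $\psi_1\U\psi_2$ by $(\mu\rightarrow\psi_1)\U(\mu\wedge\psi_2)$. We prefix each maximal quantifier-free subformula by $\X^{|u|}$. Finally, we restrict all trace quantifiers and the universes of all operators to encodings. By induction on formulas, the encoding is an isomorphism between corresponding structures passed to $\Q$, and it preserves truth.
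\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_hard}]
Let $\theta(\pi)$ define the language $L\subseteq\Delta^\omega$ in the full system over $\ap$. By Proposition~\ref{prop_bksz}, each of the finitely many formulas in the set~$\Phi$ of Lemma~\ref{lem_msou} is equivalent to an $\msol$ formula. So truth in second-order arithmetic reduces to truth of $\msol$ sentences.

These translate into $\hyltl[\Q]$ over the full system. Fix $\pp\in\ap$. Represent a set~$X$ by a trace~$\pi_X$ in which $\pp$ holds exactly at the positions in $X$, and represent numbers by singletons. The atomic formulas of MSO become quantifier-free formulas, and the predicate for $L$ becomes
\[
\exists\pi.\ \theta(\pi)\wedge\G\Big(\bigvee_{a\in\Delta}[a]_\pi\wedge\bigwedge_{a\in\Delta}\big([a]_\pi\leftrightarrow\pp_{\pi_{X_a}}\big)\Big).
\]
Lemma~\ref{lem_transfer} now yields the claim on model-checking.

In particular, model-checking is hard on the full system over $\set{\pp}$. We reduce this problem to finite-state satisfiability with the closure argument of Frenkel et al.~\cite[Section~7.3]{FRZ26}. Let $\phi_{\mathit{all}}$ over $\set{\pp,\#}$ be the conjunction of $\exists\pi.\ \#_\pi$ and, for both $\beta\in\set{\pp_{\pi'},\neg\pp_{\pi'}}$,
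\[
\forall\pi.\ \exists\pi'.\ \F\#_\pi\rightarrow\big(\neg\#_\pi\wedge\neg\#_{\pi'}\wedge(\pp_\pi\leftrightarrow\pp_{\pi'})\big)\U\big(\#_\pi\wedge\neg\#_{\pi'}\wedge\beta\wedge\X\#_{\pi'}\big).
\]
The full system over $\set{\pp,\#}$ satisfies $\phi_{\mathit{all}}$. Conversely, let $\tsys\models\phi_{\mathit{all}}$. By induction, for every finite word~$v$ over $2^{\set{\pp}}$, some trace of $\tsys$ starts with $v$ followed by a letter containing $\#$. As $\tsys$ is finite, K\H{o}nig's lemma shows that every trace over $\set{\pp}$ belongs to $\traces(\tsys)$. Given $\phi$ over $\set{\pp}$, let $\phi'$ restrict all its quantifiers and universes to traces without $\#$. Then $\phi_{\mathit{all}}\wedge\phi'$ is finite-state satisfiable if and only if the full system over $\set{\pp}$ satisfies $\phi$.
\end{proof}

For operators, a neutral letter can always be added, because padding the traces does not change the isomorphism type of a structure. This gives a general consequence of Theorem~\ref{thm_hard}. Call $\Q$ \emph{regular} if, for every transition system and every $\hyltl[\Q]$ formula, the tuples of traces of the system that satisfy the formula form an $\omega$-regular relation. Call $\Q$ \emph{effectively regular} if, in addition, a B\"uchi automaton for this relation can be computed from the system and the formula.

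\begin{thm}
\label{thm_gap}
Let $\Q$ be an operator.
\begin{enumerate}
\item If $\Q$ is not regular, then truth in second-order arithmetic reduces to model-checking and to finite-state satisfiability for $\hyltl[\Q]$.
\item $\hyltl[\Q]$ model-checking is decidable if and only if $\Q$ is effectively regular.
\end{enumerate}
\end{thm}

\begin{proof}
Over a full system, every $\omega$-regular relation is effectively definable without $\Q$, by quantifying traces that encode an accepting run.

1.) Take a system and a smallest formula defining a non-regular relation on it. Quantifier-free formulas define $\omega$-regular relations, and Boolean connectives and trace quantifiers preserve $\omega$-regularity. So the formula is an application of $\Q$ to $\omega$-regular arguments. View the tuple of its parameters as one word~$p$ over an alphabet~$\Delta$. Let $A_p$ be the structure passed to $\Q$, and let $L\subseteq\Delta^\omega$ be the non-regular relation.

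Let $\neutral$ be a fresh letter. Let $L'$ contain the words over $\Delta\cup\set{\neutral}$ that have infinitely many letters from $\Delta$ and yield a word of $L$ when $\neutral$ is erased. Then $\neutral$ is neutral for $L'$, and $L'$ is not $\omega$-regular since $L'\cap\Delta^\omega = L$. Suppose that erasing $\neutral$ from $p'$ yields a tuple~$p$ of traces of the system, which is an $\omega$-regular condition on $p'$. Pad each element of $A_p$ with $\neutral$ at the positions where $p'$ has $\neutral$. The result is an isomorphic copy of $A_p$. Its universe and relations are $\omega$-regular in $p'$ and the padded elements, since automata can skip the padding. Hence $\Q$ defines $L'$, and Theorem~\ref{thm_hard} applies.

2.) If $\Q$ is effectively regular, then model-checking reduces to emptiness of B\"uchi automata. Conversely, let model-checking be decidable. Then $\Q$ is regular by the first item. Given $\tsys$ over $\ap$, a formula~$\phi$, and a B\"uchi automaton, we can write a sentence over the full system over $\ap$ saying that the automaton recognizes the relation defined by $\phi$ on $\tsys$. For this, we restrict all quantifiers and universes in $\phi$ to the $\omega$-regular set~$\traces(\tsys)$. We enumerate automata until this sentence holds.
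\end{proof}

\section{The Complexity of Fixed-Point Definitions}
\label{sec_main}

We can now prove our main result.

\begin{thm}
\label{thm_main}
Let $\chi$ be a sentence of existential positive fixed-point logic.
\begin{enumerate}
\item If $\chi$ is bounded, then every $\hyltl[\chi]$ sentence can be effectively translated into an equivalent $\hyltl$ sentence. Model-checking is \tower-complete and finite-state satisfiability is $\Sigma^0_1$-complete.
\item If $\chi$ is unbounded, then $\hyltl[\chi]$ model-checking and finite-state satisfiability are polynomial-time equivalent to truth in second-order arithmetic. The lower bounds hold for unnested sentences. For model-checking, the lower bound holds on every fixed transition system with uncountably many traces.
\end{enumerate}
\end{thm}

Two lemmas remain. The first one is an unravelling argument of a kind that is standard for Datalog and finite-variable logics (cf.~\cite{DKV02}).

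\begin{lem}
\label{lem_narrow}
Every fixed-point definition~$\chi$ has narrow witnesses.
\end{lem}

\begin{proof}
By increasing arities, we may assume that the body~$\xi$ of each fixed point $\lfp\,Y\bar x.\ \xi$ or $\gfp\,Y\bar x.\ \xi$ has no free first-order variables besides $\bar x$. We also assume that each relation variable is bound only once. Finally, by adding conjuncts $x=x$, we assume that each existentially quantified variable occurs freely in its scope.

We use the evaluation game for fixed-point logic~\cite{Gra07}. Its positions on a structure~$A$ are the subformulas of $\chi$, together with assignments to their free first-order variables. Verifier moves at disjunctions and existential quantifiers, and Falsifier moves at conjunctions. From a fixed-point formula or an atom~$Y(\bar y)$, the play proceeds to the body of the fixed point, passing the values of $\bar y$ to $\bar x$. At any other atom the play ends, and Verifier wins if the atom is true. She wins an infinite play if the outermost relation variable that is met infinitely often is bound by $\gfp$. Verifier has a winning strategy if and only if $A\models\chi$.

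If $A\to B$, then Verifier can copy a winning strategy from $A$ to $B$ by applying the homomorphism to her choices. So the models of $\chi$ are closed under homomorphisms.

Now fix a winning strategy on $A$. The finite play prefixes that are consistent with it form a tree in which every node has at most two children. Consider the pairs~$(\nu,a)$, where $\nu$ is a node and $a$ is a value of the assignment at $\nu$. Identify $(\nu,a)$ with $(\nu',a)$ whenever both pairs exist and $\nu'$ is a child of $\nu$. The resulting equivalence classes form the universe of a finite or countable structure~$W$. The bag of $\nu$ consists of the classes of the pairs~$(\nu,a)$. A tuple belongs to $R^W$ if it lies within a bag and its second components form a tuple in $R^A$.

These bags witness that the treewidth of $W$ is bounded by the number of variables in $\chi$. Taking second components is a homomorphism from $W$ to $A$. At each node~$\nu$, replace every value~$a$ by the class of $(\nu,a)$. Values that are passed from a node to its child have been identified, so this yields a strategy for Verifier on $W$. Its plays visit the same subformulas as before, and the finite ones end in true atoms. Hence $W\models\chi$.
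\end{proof}

The second lemma extends the upper bound of Frenkel et al.~\cite[Section~7.3]{FRZ26}, with countable witnesses in place of their finite witness trees.

\begin{lem}
\label{lem_upper}
For every fixed-point definition~$\chi$, model-checking and finite-state satisfiability for $\hyltl[\chi]$ reduce to truth in second-order arithmetic.
\end{lem}

\begin{proof}
Using a pairing function, we encode traces, sequences of traces, and structures whose universe is a subset of $\nats$ by sets of numbers. We encode transition systems by numbers. A fixed formula expresses that a set encodes a trace of the system with number~$s$. Another fixed formula expresses that an encoded structure satisfies $\chi$. For the latter, a least fixed point is the intersection of all prefixed points, a greatest fixed point is the union of all postfixed points, and all these relations are encoded by sets of numbers.

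We translate $\hyltl[\chi]$ formulas inductively into arithmetic formulas with an additional free variable~$s$. Temporal operators become quantifiers over positions, and trace quantifiers become set quantifiers restricted to the traces of the system~$s$. By Lemma~\ref{lem_narrow}, the formula $\chi[\pi.\,\delta;\ (\bar\pi_R.\,\phi_R)_R]$ holds if and only if there are a model~$W$ of $\chi$ whose universe is a subset of $\nats$ and traces~$(t_n)_{n\in W}$ of the system such that
\begin{itemize}
\item $\delta$ holds for $t_n$ for all $n\in W$, and
\item $\phi_R$ holds for $(t_{n_1},\ldots,t_{n_r})$ for all $R\in\sigma$ and all $(n_1,\ldots,n_r)\in R^W$.
\end{itemize}
This is expressible in second-order arithmetic using the translation of each argument once. So the translation takes polynomial time. For model-checking, we fix $s$ by a formula that follows its binary expansion. For finite-state satisfiability, we quantify $s$ existentially over the numbers of systems over $\ap$.
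\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
1.) Replace $\chi$ by an equivalent sentence without fixed points. In each application, substitute the arguments for the relation symbols, express equality of traces by a quantifier-free formula, and restrict the quantifiers by $\delta$. After passing to prenex normal form, we have a $\hyltl$ sentence of at most exponential size. The complexity bounds are therefore those for $\hyltl$~\cite{Rab16,MZ20,FH16,FKTZ25}.

2.) The upper bounds are given by Lemma~\ref{lem_upper}. The lower bounds follow from Lemma~\ref{lem_narrow}, Theorem~\ref{thm_nonregular}, and Theorem~\ref{thm_hard}.
\end{proof}

The same proof applies if finitely many definitions are added at once: the logic collapses to $\hyltl$ if all of them are bounded, and otherwise both problems are equivalent to truth in second-order arithmetic.

\begin{rem}
\label{rem_sharp}
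Theorem~\ref{thm_main} does not extend to fixed-point logic with negation. The class of infinite structures is an effectively regular operator~\cite{KL08}. Hence, so is the class of nonempty finite linear orders. This class is not first-order definable. But it is defined by saying that the order is linear and that a greatest element is reachable from a least one by successor steps. For such definitions, Theorem~\ref{thm_gap} still applies.

The freedom to choose the arguments is needed as well. For example, if $\chi_{\mathit{reach}}$ may only be applied to transitive relations~$E$, then it can be eliminated.
\end{rem}

\section{Related Work}
\label{sec_related}

The starting point of this work is the classification of $\sohyltl$ and its fragments by Frenkel, Regaud, and Zimmermann~\cite{FRZ26}. Their lower bound for the fixed point fragment already needs only one fixed point, but a particular one. Theorem~\ref{thm_main} shows that every unbounded definition will do. Finkbeiner, Frenkel, and Rohde~\cite{FFR26} obtain decidability by restricting the systems to tree-shaped and acyclic ones. Regaud and Zimmermann~\cite{RZ26} show that model-checking asynchronous $\hyltl$ is also equivalent to truth in second-order arithmetic. Undecidability of model-checking common knowledge and time under perfect recall was shown by van der Meyden and Shilov~\cite{MS99}.

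Boja\'nczyk et al.~\cite{BKSZ20} prove that MSO becomes undecidable when any non-regular language with a neutral letter is added, building on a result for finite words~\cite{ZKL17}. Theorem~\ref{thm_gap} should be seen as a consequence of their theorem and of the technique of~\cite{BPT16}. That $\msou$ defines languages on all levels of the projective hierarchy was shown by Hummel and Skrzypczak~\cite{HS12}. These results do not tell which recursive definitions are non-regular. This is the question answered in Sections~\ref{sec_coding} and~\ref{sec_nonregular}.

The structures passed to an operator by an unnested formula are $\omega$-automatic with parameters. On such structures, cardinality and modulo-counting quantifiers preserve regularity~\cite{KL08}. Wang and Wang~\cite{WW27} recently showed that the Ramsey quantifier and the existence of infinite paths do not, and they derived undecidability for the Ramsey quantifier via $\msou$. Their results concern particular operators. The closest classification we know of is due to Morvan~\cite{Mor25}: the existence of a homomorphism from an automatic structure to a fixed finite target is decidable exactly if the target has finite duality. It concerns a different family of operators, and its lower bound does not need quantifiers around the operator. Presentations of finite structures by a fixed automaton with a word as parameter have been studied as uniformly automatic classes~\cite{AGR17} and via decision diagrams of bounded width~\cite{MO19}. We are not aware of an earlier result like Theorem~\ref{thm_coding}.

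Boundedness is a classical notion. It characterizes first-order definability of positive inductions over all structures~\cite{BM78} and of Datalog queries over finite structures~\cite{AG94}. Theorem~\ref{thm_main} adds characterizations by decidability and, together with Theorem~\ref{thm_gap}, by preservation of $\omega$-regularity. Boundedness is decidable for monadic Datalog~\cite{CGKV88}, the case arising in Remark~\ref{rem_free}, and undecidable for Datalog in general~\cite{GMSV93}.

\section{Conclusion}
\label{sec_conc}

We have determined the complexity of model-checking and finite-state satisfiability for every extension of $\hyltl$ by an existential positive fixed-point definition. There are only two cases. Either the recursion is redundant, or both problems are equivalent to truth in second-order arithmetic. So the complexity of the fixed point fragment of $\sohyltl$ is not caused by the generality of its rules.

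Several questions remain open. We do not know whether Theorem~\ref{thm_nonregular} holds for homomorphism-closed operators with finite witnesses of unbounded treewidth. For definitions with negation, Theorem~\ref{thm_gap} separates two cases, but we have no structural description of the regular ones. Finally, our reductions use alternating trace quantifiers around the fixed points. We do not know whether every unbounded definition already makes model-checking undecidable without alternation.

\end{document}
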